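\documentclass[12pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{hypotheses}[equation]{Hypotheses}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XY}{\XX\times\YY}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\EE}{\mathsf{E}}

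\title{The Schrödinger system without a transition density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The existence theorems of Fortet and Léonard for the Schrödinger system concern reference measures which have a positive bounded density with respect to a product measure. We determine all the measures, singular or not, which can take the place of the product measure. They are characterized by Hall's condition, the existence of a finite rescaling, and a rigidity property which is equivalent to the closedness of the space of sums $u(x)+v(y)$. No topology and no finite entropy are assumed. The existence proof uses monotonicity only, and it also solves nonlinear systems with no variational structure.
\end{abstract}

\maketitle
\tableofcontents

Let $(\XX,\mu)$ and $(\YY,\nu)$ be arbitrary probability spaces, and let $\pp$ be a $\sigma$-finite measure on $\XY$, called the reference measure. The Schrödinger system \cite{Sch31} asks for measurable functions $f:\XX\to[0,\infty)$ and $g:\YY\to[0,\infty)$ such that
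\begin{align}\label{eq-S}
\pi(dxdy)=f(x)g(y)\,\pp(dxdy),\qquad \pi_\XX=\mu,\qquad \pi_\YY=\nu,
\end{align}
where $\pi_\XX,\pi_\YY$ are the marginals of $\pi$. We denote this system by $\mathrm S(\pp)$, and we call the measure $\pi$ its solution.

The classical case is $\pp=p\,\mu\otimes\nu$, with a transition density $p$. Extending the work of Fortet \cite{Fort40}, Léonard \cite[Theorem 1.1]{Leo19} proved that there is a unique solution if $p$ is positive and bounded and
\begin{align}\label{eq-Leo}
\int_\YY\Big[\int_\XX p(x,y)\,\mu(dx)\Big]^{-1}\nu(dy)<\infty,
\end{align}
or if the same holds with $\XX$ and $\YY$ exchanged.

\subsection*{Motivation}

Much is known when a density is available. Positive continuous densities were treated by Beurling \cite{Beu60}, Jamison \cite{Jam74} and, on Polish spaces with a differentiation property, by Ghosal, Nutz and Bernton \cite[Corollary 2.6]{GNB22}. Measurable densities are covered by the entropy method when some coupling of $\mu$ and $\nu$ has finite entropy relative to $\pp$; see \cite{Csi75,RT93,BLN94}, and \cite{BG27} for a recent approach to integrable costs. On finite spaces, solvability is decided by the zero pattern of $p$ and the marginals \cite{Bru68,Men68}; see the review \cite{Idel16}.

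Many Markov transitions have no density. This happens for a Metropolis chain, for a walk with steps of fixed length, and for the Ornstein--Uhlenbeck process on Wiener space. In such cases finite entropy is not enough to conclude, because the density of the entropy minimizer need not split into \emph{measurable} factors. Rüschendorf and Thomsen \cite{RT93,RT98} tied this difficulty to the closedness of the space of sums $u(x)+v(y)$, and used closedness to obtain solutions under integrability conditions. Their work is the closest to ours. Some references with a singular part are handled in \cite[Section 2]{Leo14}, under finite entropy and additional structural assumptions.

We give a necessary and sufficient condition on an arbitrary $\pp$ for the system to be solvable after multiplication of $\pp$ by any positive bounded function. In particular, closedness of the sum space turns out to be necessary for this, and finite entropy is never needed.

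\section{Main results}

All sets and functions are measurable. We adopt the convention
\begin{align}\label{eq-conv}
\pp\neq0,\qquad \pp_\XX\ll\mu,\qquad \pp_\YY\ll\nu,
\end{align}
which is no restriction, see Proposition \ref{res-red}. The letter $\rr$ stands for a probability measure equivalent to $\pp$.

Consider the disjoint union $\ZZ:=\XX\sqcup\YY$. It carries the measure $\lambda:=\mu+\nu$ and the signed measure $\sigma:=\mu-\nu$. For $S=A\sqcup B$, with $A\subset\XX$ and $B\subset\YY$, we have $\sigma(S)=\mu(A)-\nu(B)$, and we set
\begin{align*}
\partial^+S:=A\times B^c,\qquad \partial^-S:=A^c\times B,\qquad \partial S:=\partial^+S\cup\partial^-S.
\end{align*}
We say that $S$ is a \emph{block} if $\pp(\partial S)=0$. The blocks form a $\sigma$-field $\II$, and $\EE$ denotes the conditional expectation given $\II$ under $\lambda/2$.

\begin{definition}
The measure $\pp$ is \emph{rigid} if, whenever $\rr(\partial S_n)\to0$, there are blocks $I_n$ such that $(\rr_\XX+\rr_\YY)(S_n\triangle I_n)\to0$.
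\end{definition}

Rigidity depends only on the null sets of $\pp$. It is a bipartite version of the strong ergodicity of group actions \cite{CW80,Sch80}, in which nontrivial invariant sets are allowed.

\subsection*{First theorem}

It involves the following

\begin{hypotheses}\label{hyp-main}\
\begin{enumerate}
\item[(H)] \emph{Hall's condition.} If $\pp(\partial^+S)=0$, then $\sigma(S)\le0$, and equality holds only if $S$ is a block.
\item[(T)] \emph{Finite twisting.} There are functions $\alpha:\XX\to(0,\infty)$ and $\beta:\YY\to(0,\infty)$ such that $\int\alpha(x)\beta(y)\,\pp(dxdy)<\infty$.
\item[(R)] The measure $\pp$ is rigid.
\end{enumerate}
\end{hypotheses}

\begin{theorem}\label{res-main}
The system $\mathrm S(\pp)$ has at most one solution, and if it has one, then {\rm(H)} and {\rm(T)} hold. Moreover, the following statements are equivalent.
\begin{enumerate}[(a)]
\item The hypotheses {\rm(H)}, {\rm(T)} and {\rm(R)} hold.
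\item $\mathrm S(q\,\pp)$ has a solution for every bounded function $q:\XY\to(0,\infty)$.
\item For some $\varepsilon>0$, $\mathrm S(e^c\,\pp)$ has a solution for every function $c:\XY\to[-\varepsilon,\varepsilon]$.
\end{enumerate}
In particular, when $\pp$ is rigid, $\mathrm S(\pp)$ is solvable if and only if {\rm(H)} and {\rm(T)} hold.
\end{theorem}

\begin{proof}
The first sentence follows from Lemmas \ref{res-nec} and \ref{res-uniq}. Assume (a). Then $\alpha(x)\beta(y)q\,\pp$ is a finite measure equivalent to $\pp$. Normalize it into a probability $\rr$ and apply Theorem \ref{res-nl} below with $M(x,y,s,t)=e^{s-t}$. This gives (b). Clearly (b) implies (c). Finally, (c) gives (H) and (T) by taking $c=0$, and it gives (R) by Proposition \ref{res-baire}.
\end{proof}

\subsection*{Rigid reference measures}

Call a probability $\kk$ on $\XY$ \emph{compact} if the operator $L^2(\kk_\YY)\to L^2(\kk_\XX)$ of conditional expectation given $x$ is compact. A product measure is compact, since its operator has rank one.

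\begin{proposition}\label{res-rigid}
The measure $\pp$ is rigid if and only if the space of all sums $u(x)+v(y)$ of real functions is closed for convergence in $\rr$-measure. This holds in each of the following cases.
\begin{enumerate}[(i)]
\item $\pp$ is absolutely continuous with respect to a compact measure.
\item Every block is null or conull for $\rr_\XX+\rr_\YY$, and there is a compact measure with respect to which $\pp$ is not singular.
\item For some choice of $\rr$ and some $\rho\in[0,1)$, all square integrable $u(x)$ and $v(y)$ satisfy $\mathrm{Cov}_\rr(u,v)\le\rho\sqrt{\mathrm{Var}_\rr(u)\mathrm{Var}_\rr(v)}$.
\end{enumerate}
\end{proposition}

Under a uniform positivity property, of the kind studied in \cite{Aida98}, nothing is left to check on the marginals. The next statement does not assume \eqref{eq-conv}.

\begin{corollary}\label{res-upi}
Let $\kk$ be a probability on $\XY$ such that
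\begin{align}\label{eq-upi}
\inf\{\kk(A\times B):\ \kk_\XX(A)\ge\delta,\ \kk_\YY(B)\ge\delta\}>0,\qquad\forall\delta\in(0,1).
\end{align}
Then $\mathrm S(p\,\kk)$ has a unique solution for all $\mu\ll\kk_\XX$, all $\nu\ll\kk_\YY$ and all positive $p\in L^1(\kk)$.
\end{corollary}

Both results are proved in Section \ref{sec-crit}.

\begin{remarks}\
\begin{enumerate}[(a)]
\item With $\kk=\mu\otimes\nu$, the corollary gives \cite[Theorem 1.1]{Leo19} without the condition \eqref{eq-Leo}. More generally, \eqref{eq-upi} holds as soon as $\kk_\XX\otimes\kk_\YY\ll\kk$, whatever the singular part of $\kk$. A purely singular example is given in Section \ref{sec-ex}.
\item By case (i) of Proposition \ref{res-rigid}, every reference with a density is rigid, whatever its zero set. On finite spaces (T) is also automatic, and (H) is the classical criterion for matrix scaling.
\end{enumerate}
\end{remarks}

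\subsection*{Second theorem}

We now replace the product $f(x)g(y)$ by a general monotone interaction $M:\XY\times\RR^2\to(0,\infty)$. We write $M(s,t)$ for the function $M(\cdot,\cdot,s,t)$.

\begin{hypotheses}\label{hyp-M}\
\begin{enumerate}[(a)]
\item For every $(x,y)$, $M$ is continuous in $(s,t)$. It is an increasing bijection from $\RR$ onto $(0,\infty)$ as a function of $s$, and a decreasing one as a function of $t$.
\item $M(s,t)\in L^1(\rr)$ for all $s,t\in\RR$.
\end{enumerate}
\end{hypotheses}

For $w:\ZZ\to\RR$, put $M_w(x,y):=M(x,y,w(x),w(y))$ and $\pi_w:=M_w\,\rr$. The nonlinear system is
\begin{align}\label{eq-NL}
(\pi_w)_\XX=\mu,\qquad(\pi_w)_\YY=\nu.
\end{align}

\begin{theorem}\label{res-nl}
Assume {\rm(R)} and the Hypotheses \ref{hyp-M}. Then \eqref{eq-NL} has a solution if and only if {\rm(H)} holds. In this case, for each $\II$-measurable $\kappa:\ZZ\to(-1,1)$ there is exactly one solution $w$, up to $\lambda$-null sets, such that $\EE[\tanh w]=\kappa$.
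\end{theorem}

\begin{proof}
The necessity of (H) is in Lemma \ref{res-nec}. The rest is proved in Section \ref{sec-solve}.
\end{proof}

This describes all the solutions. On finite spaces, such systems were studied by Galichon, Kominers and Weber \cite{GKW15} for matching markets, also by a monotone method. Their existence theorem includes extra terms for unmatched agents, and the finite version of \eqref{eq-NL} is discussed in their last section.

\subsection*{Outline of the article}

Examples come first, in Section \ref{sec-ex}. Section \ref{sec-inf} explains the ideas and Section \ref{sec-prel} collects the tools. Existence is proved in Section \ref{sec-solve} and the necessity of rigidity in Section \ref{sec-baire}. Section \ref{sec-crit} contains the criteria for rigidity.

\section{Examples and some comments}\label{sec-ex}

\subsection*{A Gaussian example in infinite dimension}

Let $\gamma$ be the standard Gaussian product measure on $\XX=\YY=\RR^{\mathbb N}$. Let $\kk$ be the law under which the pairs $(x_j,y_j)$ are independent, centered and Gaussian, with unit variances and correlations $\rho_j\in[0,1)$. By Kakutani's dichotomy, $\kk$ is singular with respect to $\gamma\otimes\gamma$ unless $\sum\rho_j^2<\infty$. The choice $\rho_j=e^{-t}$ for all $j$ gives the Ornstein--Uhlenbeck transition on Wiener space.

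\begin{corollary}
If $\sup_j\rho_j<1$, then $\mathrm S(p\,\kk)$ has a unique solution for all $\mu,\nu\ll\gamma$ and all positive $p\in L^1(\kk)$. If $\sup_j\rho_j=1$ and $\mu=\nu=\gamma$, then for every $\varepsilon>0$ there is a function $c$ with $|c|\le\varepsilon$ such that $\mathrm S(e^c\kk)$ has no solution.
\end{corollary}

\begin{proof}
Suppose that $\rho_j\le1-s$ for all $j$, with $0<s<1$. Borell's reverse hypercontractivity \cite{Bor82}, in its two-function form, states that
\begin{align*}
\int F(x_j)G(y_j)\,d\kk\ge\Big(\int F(x_j)^s\,d\gamma\Big)^{1/s}\Big(\int G(y_j)^s\,d\gamma\Big)^{1/s}
\end{align*}
for all $F,G\ge0$ on $\RR$. Applying it to one coordinate after another gives $\kk(A\times B)\ge(\gamma(A)\gamma(B))^{1/s}$ for cylinder sets, hence for all sets by approximation. So Corollary \ref{res-upi} applies.

Suppose that $\sup_j\rho_j=1$. The conditional expectation operator $P$ of $\kk$ is diagonal in the Hermite basis, and its eigenvalues on the nonconstant basis elements belong to $[0,1)$. A block $A\sqcup B$ satisfies $\|P\1_B\|_2=\|\1_A\|_2=\|\1_B\|_2$, so it is null or conull. The sets $S_j:=\{x_j>0\}\sqcup\{y_j>0\}$ have half of the total mass, and $\inf_j\kk(\partial S_j)=0$. Hence $\kk$ is not rigid, and we conclude with Theorem \ref{res-main}.
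\end{proof}

In the second case the entropy problem has a finite value, since $\kk$ is itself a coupling.

\subsection*{Random walks}

Let $x$ be uniform on a torus and let $y-x$ be independent of $x$, with Fourier coefficients tending to zero at infinity. Steps which are uniform on a small sphere, in dimension at least two, are an example. The law of $(x,y)$ is compact, so (H) and (T) decide solvability for every reference which is absolutely continuous with respect to it.

Next, let a countable group act ergodically on $(\XX,\mu)=(\YY,\nu)$, preserving $\mu$. Let $\kk$ be the law of $(x,Tx)$, where $x$ has law $\mu$ and $T$ is an independent group element whose law $\theta$ charges the identity and a generating set. Then
\[
\kk(\partial(A\sqcup B))=\sum_T\theta(T)\,\mu(A\triangle T^{-1}B).
\]
Hence $\kk$ is rigid, and statement (b) of Theorem \ref{res-main} holds for $\kk$, exactly when the action is strongly ergodic.

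\subsection*{Comments}

A single non-rigid system may have a solution, and Theorem \ref{res-main} does not say when. It says that an arbitrarily small perturbation destroys solvability. To see what the single system involves, let $T$ be an irrational rotation of the circle, let $\mu=\nu$ be uniform, and take
\[
\pp(dxdy)=dx\,[e^{c(x)}\delta_x(dy)+\delta_{Tx}(dy)].
\]
By ergodicity, a coupling carried by these two graphs gives them constant weights. So $\mathrm S(\pp)$ is solvable if and only if $c=\mathrm{const}+v-v\circ T$ for some measurable $v$. This is the cohomological equation of the rotation.

\section{Informal presentation of the proof}\label{sec-inf}

\subsection*{A truncated system}

As in \cite{Fort40,Leo19}, we confine the unknown between two barriers, here $-n\le w\le n$, and rely on monotonicity. We also add a source term, constant along the blocks, and tune it to get the normalization $\EE[\tanh w]\approx\kappa$. This yields functions $w_n$ which solve the system up to an error.

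\subsection*{Level sets}

Without a density, there is no integral formula from which to extract bounds or compactness. We look at level sets instead. If $w_n$ escapes to $+\infty$ on a set $S_n$, then $M_{w_n}$ is very large on $\partial^+S_n$ and very small on $\partial^-S_n$. Thus $S_n$ is nearly a case of equality in Hall's condition. By rigidity it is nearly a block, and the normalization forbids a block to escape. A similar argument, applied to the sets $\{w_n>w_m\}$, shows that the sequence converges.

\subsection*{The converse}

Multiplying $\pp$ by $e^{\mp\varepsilon}$ on $\partial^\pm S$ shifts the potential $w$ by $\varepsilon\1_S$. Without rigidity, this is a large effect of a change made on a set of small measure. On the other hand, if all small perturbations are solvable, Baire's theorem provides one near which such an effect is impossible.

\section{Preliminary results}\label{sec-prel}

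\subsection*{Reduction of the problem}

\begin{proposition}\label{res-red}
Convention \eqref{eq-conv} entails no loss of generality. Under it, the functions $f$ and $g$ in \eqref{eq-S} can be chosen positive.
\end{proposition}

\begin{proof}
Take a finite measure $\rr$ equivalent to $\pp$. The Lebesgue decomposition gives a set $\XX_0$ with $\mu(\XX_0)=1$ and $\1_{\XX_0}\rr_\XX\ll\mu$, and likewise a set $\YY_0$. Every coupling of $\mu$ and $\nu$ is carried by $\XX_0\times\YY_0$. So $\pp$ and $\1_{\XX_0\times\YY_0}\pp$ have the same solutions. The latter measure satisfies \eqref{eq-conv}, unless it is zero, in which case there is no solution. Finally, \eqref{eq-S} gives $\mu(f=0)=\nu(g=0)=0$, and under \eqref{eq-conv} we may modify $f$ and $g$ on these sets.
\end{proof}

\subsection*{Conventions}

For a function $w$ on $\ZZ$, let
\[
\nabla w(x,y):=w(x)-w(y).
\]
A solution of $\mathrm S(\pp)$ is then of the form $e^{\nabla w}\pp$, and we call $w$ a \emph{potential}. We have $\nabla\1_S=\1_{\partial^+S}-\1_{\partial^-S}$. For real $w$, the set $\{\nabla w\ne0\}$ is the union of the sets $\partial\{w>t\}$ over any countable dense set of levels $t$. Hence $w$ is $\II$-measurable if and only if $\nabla w=0$ $\rr$-a.e.

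Relations on $\ZZ$ are understood $\lambda$-a.e., and relations on $\XY$ are understood $\rr$-a.e. Two elementary facts are used freely. First, absolute continuity between finite measures holds in the $\varepsilon$--$\delta$ sense. Second, if $\lim_na_{n,k}=\ell_k$ for all $k$ and $\ell_k\to\ell$, then $a_{n,k_n}\to\ell$ when $k_n\to\infty$ slowly enough.

\subsection*{Necessary conditions and uniqueness}

\begin{lemma}\label{res-nec}
If some coupling of $\mu$ and $\nu$ is equivalent to $\pp$, then {\rm(H)} holds. If $\mathrm S(\pp)$ has a solution, then {\rm(H)} and {\rm(T)} hold. Under {\rm(H)}, $\sigma$ vanishes on $\II$ and $\lambda$ is equivalent to $\rr_\XX+\rr_\YY$.
\end{lemma}

\begin{proof}
Any coupling satisfies $\sigma(S)=\pi(\partial^+S)-\pi(\partial^-S)$, which gives the first claim. For (T), take $\alpha=f$ and $\beta=g$.

Assume (H). If $I$ is a block, then $\sigma(I)\le0$ and $-\sigma(I)=\sigma(I^c)\le0$. If $\rr_\XX(A)=0$, then (H) applied to $A\sqcup\emptyset$ gives $\mu(A)=0$. If $\rr_\YY(B)=0$, then (H) applied to $\XX\sqcup B^c$ gives $\nu(B)=0$. The reverse absolute continuity is \eqref{eq-conv}.
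\end{proof}

Under (H) we may therefore use $\lambda$ in the definition of rigidity. The next lemma is a perturbed form of the standard truncation argument for uniqueness.

\begin{lemma}\label{res-uniq}
Let $(c_n)$ be uniformly bounded and converge to $c$ in $\rr$-measure. If $w_n$ and $w$ are potentials for $\mathrm S(e^{c_n}\pp)$ and $\mathrm S(e^c\pp)$, then $\nabla(w_n-w)\to0$ in $\rr$-measure.

In particular, the solution of a Schrödinger system is unique, and its potential is unique up to the addition of an $\II$-measurable function.
\end{lemma}

\begin{proof}
Put $\pi:=e^{c+\nabla w}\pp$, $h:=c_n-c$, $z:=w_n-w$ and $z^K:=(-K)\vee(z\wedge K)$. The probabilities $\pi$ and $e^{h+\nabla z}\pi$ have the same marginals, so
\[
G_K:=\nabla z^K\,(e^{h+\nabla z}-1)
\]
has zero integral under $\pi$. The number $\nabla z^K$ lies between $0$ and $\nabla z$. Where $G_K<0$, the numbers $\nabla z$ and $h+\nabla z$ thus have opposite signs, so both are at most $|h|$ in modulus. Hence $G_K^-\le|h|(e^{|h|}-1)$. Letting $K\to\infty$, Fatou's lemma gives
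\begin{align*}
\int\big[\nabla z\,(e^{h+\nabla z}-1)\big]^+d\pi\le\int|h|(e^{|h|}-1)\,d\pi\underset{n\to\infty}{\longrightarrow}0.
\end{align*}
The integrand on the left is at least $\delta(1-e^{-\delta/2})$ on $\{|\nabla z|\ge\delta,\ |h|\le\delta/2\}$. As $\pi$ is equivalent to $\rr$, the first claim follows. For the second one, take constant sequences.
\end{proof}

\subsection*{Near equality in Hall's condition}

\begin{lemma}\label{res-weak}
Let $(\phi_n)$ be uniformly bounded and converge weakly to $\phi$ in $L^2(\lambda)$. Then $\int_E\nabla\phi_n\,d\rr\to\int_E\nabla\phi\,d\rr$ for every $E\subset\XY$. In particular, if $\nabla\phi_n\to0$ in $\rr$-measure, then $\phi$ is $\II$-measurable.
\end{lemma}

\begin{proof}
By uniform boundedness, $\phi_n$ converges to $\phi$ against every function of $L^1(\lambda)$. The marginals of $\1_E\,\rr$ have such densities.
\end{proof}

\begin{lemma}\label{res-hall}
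Assume {\rm(H)}. If $\rr(\partial^+S_n)\to0$ and $\liminf_n\sigma(S_n)\ge0$, then $\rr(\partial S_n)\to0$.
\end{lemma}

\begin{proof}
Arguing along subsequences, we may assume that $\1_{S_n}$ converges weakly to some $\phi:\ZZ\to[0,1]$. By Lemma \ref{res-weak}, $\nabla\phi\le0$. So $\rr(\partial^+\{\phi>t\})=0$ for all $t$, and (H) gives $\sigma(\phi>t)\le0$. But
\[
\int_0^1\sigma(\phi>t)\,dt=\int\phi\,d\sigma=\lim_n\sigma(S_n)\ge0.
\]
By the equality case of (H), $\{\phi>t\}$ is a block for almost every $t$. Thus $\nabla\phi=0$, and Lemma \ref{res-weak} gives $\rr(\partial^+S_n)-\rr(\partial^-S_n)\to0$.
\end{proof}

\section{Solving the nonlinear system}\label{sec-solve}

In this section we assume (H), (R) and the Hypotheses \ref{hyp-M}, and we fix $\kappa$ as in Theorem \ref{res-nl}. We write $N[w]:=\EE[\tanh w]$. A sequence $(w_n)$ is \emph{tight} if $\lim_{K\to\infty}\limsup_n\lambda(|w_n|>K)=0$.

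\subsection*{The defect}

If $|w|\le n$, then $M_w\le M(n,-n)$, so $\pi_w$ is finite. Whenever $\pi_w$ is finite, define $D[w]\in L^1(\lambda)$ by
\begin{align*}
D[w]:=\frac{d(\pi_w)_\XX}{d\mu}-1\ \text{ on }\XX,\qquad D[w]:=1-\frac{d(\pi_w)_\YY}{d\nu}\ \text{ on }\YY.
\end{align*}
The system \eqref{eq-NL} reads $D[w]=0$. For every $S\subset\ZZ$,
\begin{align}\label{eq-flux}
\int_SD[w]\,d\lambda=\pi_w(\partial^+S)-\pi_w(\partial^-S)-\sigma(S).
\end{align}
In particular $\EE D[w]=0$, by Lemma \ref{res-nec}. For bounded functions, the following properties come directly from the definition, the monotonicity of $M$ and dominated convergence.
\begin{enumerate}
\item[(D1)] If $w\le w'$, then $D[w']\le D[w]$ on $\{w=w'\}$.
\item[(D2)] Let $w=w'$ on $E$. Then $D[w]=D[w']$ on $E$ in each of these cases: $E$ is a block; $E\subset\XX$ and $w=w'$ on $\YY$; $E\subset\YY$ and $w=w'$ on $\XX$.
\item[(D3)] If $w_k\to w$ a.e.\ with a uniform bound, then $D[w_k]\to D[w]$ in $L^1(\lambda)$.
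\end{enumerate}
There is also a symmetry. Exchange $\XX$ and $\YY$, and replace $w$ by $-w$, $\kappa$ by $-\kappa$ and $M(s,t)$ by $M(-t,-s)$. All the hypotheses are preserved, and $D$ becomes $-D$. This turns statements about large values of $w$ into statements about large values of $-w$.

\subsection*{The truncated system}

\begin{lemma}\label{res-obst}
Let $n\ge1$ and $G[w]:=D[w]+w/n^2$. For each $\tau\in\RR$ there is a function $w:\ZZ\to[-n,n]$ such that
\begin{align}\label{eq-obst}
G[w]\le\tau\ \text{ on }\{w>-n\},\qquad G[w]\ge\tau\ \text{ on }\{w<n\}.
\end{align}
If $w$ and $w'$ correspond to $\tau$ and $\tau'$, then $\EE|w-w'|\le n^2|\tau-\tau'|$.
\end{lemma}

\begin{proof}
We use Perron's method. Call $w:\ZZ\to[-n,n]$ a subsolution if it satisfies the first inequality in \eqref{eq-obst}. The constant $-n$ is one. Subsolutions are stable under finite maxima by (D1), and under increasing limits by (D3). So there is a subsolution $w$ which maximizes $\int w\,d\lambda$.

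Suppose that the second inequality fails. Then there is a set $E$ of positive measure, contained in $\XX$ or in $\YY$, on which $G[w]<\tau$ and $w$ is bounded away from $n$. By (D3), for small $\eta>0$ we have $w+\eta\1_E\le n$ and
\[
E':=E\cap\{G[w+\eta\1_E]<\tau\}
\]
has positive measure. Put $\tilde w:=w+\eta\1_{E'}$. By (D2), $G[\tilde w]<\tau$ on $E'$. By (D1), $G[\tilde w]\le G[w]$ outside $E'$. So $\tilde w$ is a subsolution, which contradicts maximality.

For the last claim, let $I$ be a block and $S:=I\cap\{w>w'\}$. We have $M_w\ge M_{w'}$ on $\partial^+S$ and $M_w\le M_{w'}$ on $\partial^-S$. By \eqref{eq-flux}, $\int_S(D[w]-D[w'])\,d\lambda\ge0$. On $S$ we have $w>-n$ and $w'<n$, hence $G[w]-G[w']\le\tau-\tau'$. Therefore
\[
\int_I(w-w')^+d\lambda\le n^2(\tau-\tau')^+\lambda(I).
\]
Exchange $w$ and $w'$ and add the two inequalities.
\end{proof}

\begin{lemma}[Normalization]\label{res-norm}
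There are functions $w_n:\ZZ\to[-n,n]$ and $\II$-measurable functions $\tau_n:\ZZ\to[-3,3]$ such that $N[w_n]\to\kappa$ in $L^1(\lambda)$ and
\begin{align}\label{eq-app}
\begin{split}
D[w_n]&\le\tau_n+1/n\quad\text{on }\{w_n>-n\},\\
D[w_n]&\ge\tau_n-1/n\quad\text{on }\{w_n<n\}.
\end{split}
\end{align}
\end{lemma}

\begin{proof}
For $0\le j\le J:=6n^3$, let $w^j$ solve \eqref{eq-obst} with $\tau^j:=-3+j/n^3$, and put $N^j:=N[w^j]$. By Lemma \ref{res-obst}, $|N^{j+1}-N^j|\le1/n$.

We have $D[w^J]\ge2$ on $\{w^J<n\}$. Since $D\le1$ on $\YY$, this forces $w^J=n$ on $\YY$. For $K<n$ and $A:=\XX\cap\{w^J\le K\}$, it also gives
\[
\mu(A)\le\pi_{w^J}(A\times\YY)\le\int M(K,n)\,d\rr\underset{n\to\infty}{\longrightarrow}0.
\]
Hence $N^J\to1$ in $L^1(\lambda)$ as $n\to\infty$. By symmetry, $N^0\to-1$. It follows that
\[
\min_j|N^j-\kappa|\le1/n+(\kappa-N^J)^++(N^0-\kappa)^+\longrightarrow0\quad\text{in }L^1(\lambda).
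\]
Let $I^j$ be the block on which $j$ is the first index achieving this minimum. Set $w_n:=w^j$ and $\tau_n:=\tau^j$ on $I^j$. Then $N[w_n]=N^j$ on $I^j$, and \eqref{eq-app} follows from (D2).
\end{proof}

\subsection*{Removing the barriers}

\begin{lemma}\label{res-tight}
The sequence of Lemma \ref{res-norm} is tight, and $D[w_n]\to0$ in $L^1(\lambda)$.
\end{lemma}

\begin{proof}
Write $\pi_n:=\pi_{w_n}$. We start with two consequences of \eqref{eq-app}. The first one is
\begin{align}\label{eq-five}
\pi_n(A\times\YY)\le5\mu(A),\qquad A\subset\XX\cap\{w_n>0\}.
\end{align}
For the second one, let $S=\{w_n>t\}$ with $|t|<n$, and let $I$ be the block $\{\tau_n>0\}$. Since $\int_ID[w_n]\,d\lambda=0$,
\[
\int_SD[w_n]\,d\lambda=\int_{S\setminus I}D[w_n]\,d\lambda-\int_{I\setminus S}D[w_n]\,d\lambda\le\frac2n.
\]
With \eqref{eq-flux}, this gives
\begin{align}\label{eq-level}
\sigma(S)\ge-\pi_n(\partial^-S)-2/n.
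\end{align}

\medskip\noindent$\bullet$ \emph{Tightness.}
Suppose that it fails. By symmetry and a diagonal extraction, we may assume that, along a subsequence, $\lambda(w_n>K)\to\ell_K$ for every integer $K\ge1$, with $\ell:=\lim_K\ell_K>0$. Choose integers $t_n<n$ tending to infinity so slowly that $S_n:=\{w_n>t_n\}$ satisfies $\lambda(S_n)\to\ell$. Then
\begin{align}\label{eq-gap}
\lim_{K\to\infty}\lim_{n\to\infty}\lambda(K<w_n\le t_n)=0.
\end{align}
On $\partial^-S_n$ we have $w_n(x)\le t_n<w_n(y)$. Separating the cases $w_n(x)>K$ and $w_n(x)\le K$, we get from \eqref{eq-five}
\[
\pi_n(\partial^-S_n)\le5\lambda(K<w_n\le t_n)+\int M(K,t_n)\,d\rr.
\]
Let $n\to\infty$ and then $K\to\infty$. We obtain $\pi_n(\partial^-S_n)\to0$, and \eqref{eq-level} gives $\liminf_n\sigma(S_n)\ge0$.

On $\partial^+S_n$ we have $w_n(y)\le t_n<w_n(x)$. If moreover $w_n(y)\le K$, then $M_{w_n}\ge M(t_n,K)$. Since $\pi_n(\partial^+S_n)\le5$ by \eqref{eq-five},
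\[
\rr(\partial^+S_n)\le\rr_\YY(K<w_n\le t_n)+\rr\big(M(t_n,K)<K\big)+5/K.
\]
For fixed $K$, $M(t_n,K)\to\infty$ pointwise. With \eqref{eq-gap}, we obtain $\rr(\partial^+S_n)\to0$.

By Lemma \ref{res-hall} and (R), there are blocks $I_n$ with $\lambda(S_n\triangle I_n)\to0$. Therefore
\[
\int_{I_n}(1-\kappa)\,d\lambda=\int_{I_n}(1-\tanh w_n)\,d\lambda+o(1)\le2(1-\tanh t_n)+o(1)\longrightarrow0.
\]
As $1-\kappa>0$, this implies $\lambda(I_n)\to0$, which contradicts $\ell>0$.

\medskip\noindent$\bullet$ \emph{The defect vanishes.}
Write $\{w_n=n\}=A_n\sqcup B_n$. By tightness, its measure tends to zero. On $A_n$ we have $|D[w_n]|\le4$. On $B_n$, \eqref{eq-five} gives, for every $K\ge1$,
\begin{align*}
\int_{B_n}|D[w_n]|\,d\nu&\le\nu(B_n)+\pi_n(\XX\times B_n)\\
&\le\nu(B_n)+5\lambda(w_n>K)+\int M(K,n)\,d\rr.
\end{align*}
Hence the integral of $|D[w_n]|$ over $\{w_n=n\}$ tends to zero. By symmetry, so does its integral over $\{w_n=-n\}$. Elsewhere $|D[w_n]-\tau_n|\le1/n$. Since $|\tau_n|\le3$, we conclude that $D[w_n]-\tau_n\to0$ in $L^1(\lambda)$. Finally, $\tau_n=\EE[\tau_n-D[w_n]]$ also tends to zero in $L^1(\lambda)$.
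\end{proof}

\subsection*{Comparison of approximate solutions}

Call $(w_n)$ an \emph{approximating sequence} if it is tight, each $\pi_{w_n}$ is finite, and $D[w_n]\to0$ and $N[w_n]\to\kappa$ in $L^1(\lambda)$. We have just built one.

\begin{lemma}\label{res-comp}
If $(w_n)$ and $(w_n')$ are approximating sequences, then $\tanh w_n-\tanh w'_n\to0$ in $L^1(\lambda)$.
\end{lemma}

\begin{proof}
The two sequences play the same role, and their subsequences are approximating. So it is enough to prove that $\int(\tanh w_n-\tanh w_n')^+d\lambda\to0$ along some subsequence.

Put $z_n:=w_n-w'_n$. After an extraction, $\lambda(z_n>1/k)\to\ell_k$ for every integer $k\ge1$. Choose $\eta_n>0$ tending to zero so slowly that $S_n:=\{z_n>\eta_n\}$ satisfies $\lambda(S_n)\to\lim_k\ell_k$. Together with tightness, this shows that the sets
\[
E_{n,k}:=\{|w_n|>k\}\cup\{|w'_n|>k\}\cup\{\eta_n<z_n\le1/k\}
\]
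satisfy $\lim_k\limsup_n\lambda(E_{n,k})=0$. Let $Q_{n,k}$ be the set of pairs $(x,y)$ with $x\notin E_{n,k}$ and $y\notin E_{n,k}$. We have $\pi_{w_n}(Q_{n,k}^c)\le\lambda(E_{n,k})+\|D[w_n]\|_1$, and likewise for $w_n'$. Hence
\begin{align}\label{eq-bad}
\lim_{k\to\infty}\limsup_{n\to\infty}\,(\rr+\pi_{w_n}+\pi_{w'_n})(Q_{n,k}^c)=0.
\end{align}

For $s,s',t\in[-k,k]$, consider the increments
\[
M(s,t)-M(s',t)\qquad\text{and}\qquad M(t,s')-M(t,s).
\]
Let $m_k(x,y)$ be their minimum under the constraint $s-s'\ge1/k$. Let $\omega_{n,k}(x,y)$ be their maximum under the constraint $|s-s'|\le\eta_n$. By continuity and strict monotonicity, these functions are measurable and $m_k>0$. Moreover $0\le\omega_{n,k}\le M(k,-k)$, so $\omega_{n,k}\to0$ in $L^1(\rr)$ for each $k$.

Set $h_n:=\nabla\1_{S_n}\,(M_{w_n}-M_{w'_n})$, which vanishes outside $\partial S_n$. By \eqref{eq-flux},
\begin{align}\label{eq-h}
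\int h_n\,d\rr=\int_{S_n}(D[w_n]-D[w'_n])\,d\lambda\longrightarrow0.
\end{align}
For a pair in $\partial S_n\cap Q_{n,k}$, we have $z_n>1/k$ at the point which belongs to $S_n$, and $z_n\le\eta_n$ at the other one. Changing the two arguments of $M$ one at a time, we find
\begin{align}\label{eq-m}
h_n\ge m_k-\omega_{n,k}\qquad\text{on }\partial S_n\cap Q_{n,k}.
\end{align}
Thus $\int h_n^-\,d\rr\le\int\omega_{n,k}\,d\rr+(\pi_{w_n}+\pi_{w'_n})(Q^c_{n,k})$. By \eqref{eq-bad} and \eqref{eq-h}, $h_n\to0$ in $L^1(\rr)$. Going back to \eqref{eq-m} and using $m_k>0$, we get $\rr(\partial S_n\cap Q_{n,k})\to0$ for each $k$. By \eqref{eq-bad} again, $\rr(\partial S_n)\to0$.

Rigidity provides blocks $I_n$ with $\lambda(S_n\triangle I_n)\to0$. Since $z_n>0$ on $S_n$ and $z_n\le\eta_n$ elsewhere,
\begin{align*}
\int(\tanh w_n-\tanh w_n')^+d\lambda&\le\int_{S_n}(\tanh w_n-\tanh w_n')\,d\lambda+2\eta_n\\
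&=\int_{I_n}(N[w_n]-N[w_n'])\,d\lambda+o(1)\longrightarrow0.\qedhere
\end{align*}
\end{proof}

\subsection*{Completion of the proof of Theorem \ref{res-nl}}

Let $(w_n)$ be an approximating sequence. Applying Lemma \ref{res-comp} to any two of its subsequences, we see that $(\tanh w_n)$ is a Cauchy sequence in $L^1(\lambda)$. By tightness, its limit takes its values in $(-1,1)$. So a subsequence of $(w_n)$ converges a.e.\ to a finite function $w$, with $N[w]=\kappa$, and $M_{w_n}\to M_w$ $\rr$-a.e.\ along it.

We have $M_{w_n}\le M(k,-k)$ where $|w_n(x)|\le k$ and $|w_n(y)|\le k$. The integral of $M_{w_n}$ over the remaining pairs is at most $\lambda(|w_n|>k)+\|D[w_n]\|_1$. Hence $(M_{w_n})$ is uniformly integrable, and the convergence holds in $L^1(\rr)$. This gives $D[w]=0$.

Two solutions with the same $\kappa$ are constant approximating sequences, so they coincide by Lemma \ref{res-comp}.\hfill$\Box$

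\section{Rigidity is necessary}\label{sec-baire}

\begin{proposition}\label{res-baire}
Statement (c) of Theorem \ref{res-main} implies that $\pp$ is rigid.
\end{proposition}

\subsection*{Asymptotic independence}

It is a familiar fact of ergodic theory that almost invariant sequences become independent of any fixed function, see \cite{JS87}. We need a conditional version.

\begin{lemma}\label{res-ind}
Let $F$ and $\phi_n$ be complex functions on $\ZZ$ of modulus one. If $\nabla\phi_n\to0$ in $\rr$-measure, then $\Delta_n:=\EE[F\phi_n]-\EE F\,\EE\phi_n\to0$ in $L^2(\lambda)$.
\end{lemma}

\begin{proof}
We have $\|\Delta_n\|_2^2=\int(F-\EE F)\,\phi_n\overline{\Delta_n}\,d\lambda$. The function $\Delta_n$ is $\II$-measurable and bounded by $2$, so $|\nabla(\phi_n\overline{\Delta_n})|\le2|\nabla\phi_n|$. By Lemma \ref{res-weak}, every weak limit point of $(\phi_n\overline{\Delta_n})$ is $\II$-measurable. Its integral against $F-\EE F$ is therefore zero.
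\end{proof}

\subsection*{Proof of Proposition \ref{res-baire}}

We may assume that $\varepsilon\le1$. Let $\CC$ be the set of functions $c$ with $|c|\le\varepsilon$. It is a complete metric space for the distance of $L^1(\rr)$. For $c\in\CC$, let $w_c$ be a potential of $\mathrm S(e^c\pp)$, and define
\[
V_k(c):=\int\big|\EE e^{iw_c/k}\big|^2\,d\lambda,\qquad k\ge1.
\]
By Lemma \ref{res-uniq}, this does not depend on the choice of $w_c$.

\medskip\noindent$\bullet$ \emph{A point of continuity.}
Let $c_n\to c$ in $\CC$. For any choice of the potentials, put
\[
F_k:=e^{iw_c/k},\qquad\phi_n:=e^{i(w_{c_n}-w_c)/k}.
\]
By Lemma \ref{res-uniq}, $\nabla\phi_n\to0$ in $\rr$-measure. Lemma \ref{res-ind} and the identity $1-|\EE\phi_n|^2=\EE|\phi_n-\EE\phi_n|^2$ give
\begin{align}\label{eq-V}
V_k(c)-V_k(c_n)=\int|\EE F_k|^2\,|\phi_n-\EE\phi_n|^2\,d\lambda+o(1).
\end{align}
In particular $V_k$ is upper semicontinuous, so its points of discontinuity form a meagre set. By Baire's theorem, there is some $c\in\CC$ at which all the $V_k$ are continuous. We fix such a $c$.

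\medskip\noindent$\bullet$ \emph{Two perturbations.}
Suppose that $\rr(\partial S_n)\to0$, and set
\[
c_n:=c\,\1_{(\partial S_n)^c},\qquad c_n':=c_n-\varepsilon\nabla\1_{S_n}.
\]
Both sequences belong to $\CC$ and converge to $c$, and we may take $w_{c'_n}=w_{c_n}+\varepsilon\1_{S_n}$. Fix $k$, and let $\phi_n$ and $\phi_n'$ be the associated functions. Consider the block $J_k:=\{|\EE F_k|\ge1/2\}$. By \eqref{eq-V} and continuity, $\phi_n-\EE\phi_n$ and $\phi'_n-\EE\phi'_n$ tend to zero in $L^2(J_k,\lambda)$. So the function
\[
\phi_n'\overline{\phi_n}=1+(e^{i\varepsilon/k}-1)\1_{S_n}
\]
differs from an $\II$-measurable function by $o(1)$ in this space. Since $e^{i\varepsilon/k}\ne1$, we get $\1_{S_n}-\EE\1_{S_n}\to0$ in $L^2(J_k,\lambda)$.

As $k\to\infty$ we have $F_k\to1$, hence $\lambda(J_k^c)\to0$. Therefore $\1_{S_n}-\EE\1_{S_n}\to0$ in $L^2(\lambda)$. The blocks $I_n:=\{\EE\1_{S_n}>1/2\}$ then satisfy $\lambda(S_n\triangle I_n)\to0$, and $\pp$ is rigid.\hfill$\Box$

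\section{Criteria for rigidity}\label{sec-crit}

\subsection*{Proof of Proposition \ref{res-rigid}}

The statement does not involve $\mu$ and $\nu$, so we take $\lambda=\rr_\XX+\rr_\YY$. The sum space is the range of the continuous linear map $\nabla:L^0(\lambda)\to L^0(\rr)$. The equivalence below is the analogue of the relation between strong ergodicity and closedness of coboundaries \cite{Sch80}.

\medskip\noindent$\bullet$ \emph{Closedness implies rigidity.}
Let $\rr(\partial S_n)\to0$. By the open mapping theorem for complete metrizable vector spaces, there are functions $z_n\to0$ in measure with $\nabla z_n=\nabla\1_{S_n}$. The sets $I_n:=\{\1_{S_n}-z_n>1/2\}$ are blocks, and $\lambda(S_n\triangle I_n)\le\lambda(|z_n|\ge1/2)\to0$.

\medskip\noindent$\bullet$ \emph{Rigidity implies closedness.}
Given $\delta\in(0,1)$, choose $\eta>0$ such that each $S$ with $\rr(\partial S)\le\eta$ satisfies $\lambda(S\triangle I)\le\delta$ for some block $I$. Let $z$ be such that $\int(|\nabla z|\wedge1)\,d\rr\le\delta\eta$. Subtract from $z$ a conditional median given $\II$. This does not change $\nabla z$, and now $\EE\1_{\{z>0\}}\le1/2$ and $\EE\1_{\{z<0\}}\le1/2$. Since
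\[
\int_0^\delta\rr(\partial\{z>t\})\,dt\le\int(|\nabla z|\wedge\delta)\,d\rr\le\delta\eta,
\]
there are $t\in(0,\delta)$ and a block $I$ such that $S:=\{z>t\}$ satisfies $\lambda(S\triangle I)\le\delta$. The median property gives $\lambda(S\cap I)\le\lambda(I\setminus S)$, so $\lambda(S)\le\lambda(S\triangle I)\le\delta$. The same applies to $-z$, and therefore $\lambda(|z|>\delta)\le2\delta$.

Now let $(\nabla w_n)$ converge in measure. By what precedes, after passing to a subsequence and adding $\II$-measurable functions, we have $\lambda(|w_{n+1}-w_n|>2^{-n})\le2^{1-n}$. Then $w_n$ converges a.e.\ to a finite $w$, and $\lim_n\nabla w_n=\nabla w$.

\medskip\noindent$\bullet$ \emph{Cases (i) and (ii).}
Let $\kk$ be the compact measure, and let $h\kk$ be the absolutely continuous part of $\rr$. Let $S_n=A_n\sqcup B_n$ satisfy $\rr(\partial S_n)\to0$. Arguing along subsequences, we may assume that $\1_{S_n}\to\phi$ weakly in $L^2(\lambda+\kk_\XX+\kk_\YY)$, with $0\le\phi\le1$. By Lemma \ref{res-weak}, $\nabla\phi=0$ $\rr$-a.e. We also have
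\[
\int\1_{A_n}(x)\1_{B_n^c}(y)\,H\,d\kk\longrightarrow\int\phi(x)(1-\phi(y))\,H\,d\kk,\qquad H\in L^1(\kk).
\]
Indeed, this follows from compactness when $H$ is the indicator of a rectangle, and such functions span a dense subspace. Taking $H=h$, we find that $\phi(x)=\phi(y)\in\{0,1\}$ for $h\kk$-almost every $(x,y)$.

In case (i), $h\kk=\rr$. In case (ii), $\phi$ is $\lambda$-a.e.\ constant and $h\kk\ne0$. In both cases $\phi=\1_I$ $\lambda$-a.e.\ for a block $I$, and weak convergence gives $\lambda(S_n\triangle I)\to0$.

\medskip\noindent$\bullet$ \emph{Case (iii).}
With $a:=\rr_\XX(A)$ and $b:=\rr_\YY(B)$,
\begin{align*}
\rr(\partial(A\sqcup B))&=\int(\1_A(x)-\1_B(y))^2\,d\rr\\
&\ge(a-b)^2+(1-\rho)[a(1-a)+b(1-b)].
\end{align*}
So a set with a small boundary is close to $\emptyset$ or to $\ZZ$.\hfill$\Box$

\subsection*{Proof of Corollary \ref{res-upi}}

As in Proposition \ref{res-red}, restrict $p\,\kk$ to the product of the sets $\XX_0:=\{d\mu/d\kk_\XX>0\}$ and $\YY_0:=\{d\nu/d\kk_\YY>0\}$. The restriction is finite, so (T) holds, and it is nonzero by \eqref{eq-upi}. Let $\rr$ be the normalized restriction of $\kk$. By \eqref{eq-upi} and absolute continuity,
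\begin{align}\label{eq-last}
\rr(A_n\times B_n)\to0\quad\Longrightarrow\quad\mu(A_n)\,\nu(B_n)\to0.
\end{align}
If $\rr(A\times B^c)=0$, then $\mu(A)=0$ or $\nu(B)=1$, so $\mu(A)\le\nu(B)$. In case of equality, $A\sqcup B$ is null or conull, hence a block. This is (H).

If $\rr(\partial(A_n\sqcup B_n))\to0$, then \eqref{eq-last} gives $\mu(A_n)\nu(B_n^c)+\mu(A_n^c)\nu(B_n)\to0$. The only possible limit points of $(\mu(A_n),\nu(B_n))$ are thus $(0,0)$ and $(1,1)$. This is (R), and Theorem \ref{res-main} applies.\hfill$\Box$

\end{document}
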